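\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\dKT}{d_{\mathrm{KT}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\val}{val}
\allowdisplaybreaks

\title{Sharp thresholds for inference of a ranked community\\ in a directed graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

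\begin{document}
\maketitle

\begin{abstract}
We determine the leading constants of the thresholds for detecting and recovering a \emph{planted ranked subgraph}. In this model, each pair among $n$ items is compared with probability $p$. Comparisons inside a hidden set of about $k$ items follow a hidden ranking with probability $\frac12+q$, and all others are fair coin flips. Kunisky, Spielman, Wein, and Yu found the exponents of the statistical and computational thresholds when $k,p,q$ are powers of $n$. We sharpen all four of their theorems.

Our main result places the computational threshold for recovery at
\[
\frac{4pq^2k^2}{n}=\max_{t>0}\frac{t^2}{\sinh t}=1.1046\ldots .
\]
Above this value, an algorithm running in time $n^{2+o(1)}$ finds the community exactly and its ranking approximately. Below it, polynomials of degree up to a constant times $1/(pq^2)$ have asymptotically trivial mean squared error. We also show that statistical recovery has an all-or-nothing transition, located at $kpq^2=\log(n/k)$ when $q\to0$. Below that transition we find the limiting error of the optimal test, which is attained by a polynomial of degree two.
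\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the \emph{planted ranked subgraph (PRS) model} of Kunisky, Spielman, Wein, and Yu \cite{KSWY}, a pair of distributions over directed graphs on $[n]$. It describes a population containing a small group whose members interact no more often than anyone else, but whose interactions tend to respect a hierarchy.

In the \emph{null model} $\sQ$, every pair of vertices is joined independently with probability $p$, and every edge is oriented by a fair coin. A sample from the \emph{planted model} $\sP$ is generated in three steps.
\begin{enumerate}
\item Vertices join the community $S$ independently, each with probability $k/n$.
\item A uniformly random ranking $\pi:S\to[|S|]$ is drawn.
\item Edges are drawn as in $\sQ$, except that an edge between $i,j\in S$ with $\pi(i)<\pi(j)$ points from $i$ to $j$ with probability $\frac12+q$.
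\end{enumerate}
We record the graph as a skew-symmetric matrix $Y\in\{0,\pm1\}^{n\times n}$, where $Y_{ij}=1$ means an edge from $i$ to $j$.

The main results of \cite[Theorems 1.5--1.8]{KSWY} treat the \emph{log-density setting} $q=n^{-\alpha}$, $k=n^\beta$, $p=n^{-\gamma}$, with $\alpha,\beta,\gamma\in(0,1)$. Efficient detection is possible when $\beta>\frac23\alpha+\frac13\gamma+\frac12$, and efficient recovery when $\beta>\alpha+\frac12\gamma+\frac12$. Exhaustive search solves both problems when $\beta>2\alpha+\gamma$. Statistical and low-degree lower bounds match these exponents. We identify where on each of these boundaries the transition takes place.

\subsection{Detection and Recovery}

We use the success criteria of \cite{KSWY}. Algorithms know $n,k,p,q$ and may be randomized. Running time counts arithmetic operations.

\begin{definition}[Detection]
The \emph{total error} of a test is the sum of its error probabilities under $\sQ$ and $\sP$. The test achieves \emph{strong detection} if its total error tends to zero.
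\end{definition}

\begin{definition}[Recovery]
For an estimate $(\hat S,\hat\pi)$, let $\dH=|S\triangle\hat S|$, and let $\dKT$ count the pairs in $S\cap\hat S$ that $\pi$ and $\hat\pi$ order differently. The estimate achieves \emph{strong recovery} if $\EE\dH=o(k)$ and $\EE\dKT=o(k^2)$. It achieves \emph{weak support recovery} if $\limsup\EE\dH/k<1$.
\end{definition}

\subsection{Main Results: Sharp Thresholds}

Throughout, $\delta,\eps\in(0,1)$ are arbitrary constants, and
\begin{equation}\label{eq:regime}
n^\delta\le k\le n^{1-\delta},\qquad \tfrac1n\le p\le1,\qquad 0<q\le\tfrac12 .
\end{equation}
This includes the log-density setting. Put
\[
\rho=\frac kn,\qquad \lambda=2q\sqrt p,\qquad
d=p\Big[(\tfrac12+q)\log(1+2q)+(\tfrac12-q)\log(1-2q)\Big].
\]
Here $d$ is the Kullback--Leibler divergence carried by one pair of community members, and $d\sim2pq^2$ when $q\to0$. The three boundaries above correspond, in order, to the quantities
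\[
\mu=\frac{\lambda^2k^3}{\sqrt{18n^3}},\qquad
s=\frac{\lambda^2k^2}{n},\qquad
\kappa=\frac{kd}{2\log(n/k)}.
\]
As in \cite{KSWY}, computational lower bounds concern polynomials in $Y$ of degree at most $D$. They are stated through the advantage $\Adv_{\le D}$ and the mean squared error $\MMSE_{\le D}$, defined in Section~\ref{sec:lowdeg}. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Computational detection]\label{thm:cd}
Assume \eqref{eq:regime}.
\begin{itemize}
\item If $\mu\to\mu_0\in[0,\infty]$, then thresholding a polynomial of degree $2$ gives total error $2\Phi(-\mu_0/2)+o(1)$.
\item If $\mu\to0$, or if $\mu=O(1)$ and $\lambda\to0$, then $\Adv_{\le D}^2\le e^{\mu^2}+o(1)$ for all $D\le\lambda^{-2}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Statistical detection]\label{thm:sd}
Assume \eqref{eq:regime}.
\begin{itemize}
\item If $\kappa\ge1+\eps$, then strong detection is possible in time $\exp(O(\lambda^{-2}\log^2n))$.
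\item If $\kappa\le1-\eps$ and $\mu\to\mu_0<\infty$, then the least total error of any test tends to $2\Phi(-\mu_0/2)$.
\end{itemize}
\end{theorem}

The next theorem is our principal result. Define
\[
s_*=\max_{t>0}\frac{t^2}{\sinh t}=1.1046\ldots .
\]
The maximum is attained at $t_*=1.9150\ldots$, the positive root of $t=2\tanh t$.

\begin{theorem}[Computational recovery]\label{thm:cr}
Assume \eqref{eq:regime}.
\begin{itemize}
\item If $s\ge(1+\eps)s_*$, then an algorithm running in time $n^{2+o(1)}$ achieves strong recovery, and outputs $\hat S=S$ with high probability. Moreover, $\MMSE_{\le D}=o(k)$ for every $D=\omega(\log n)$.
\item If $s\le(1-\eps)s_*$, then $\MMSE_{\le D}=(1-O(\rho))k$ for all $D\le\eps/(2\lambda^2)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Statistical recovery]\label{thm:sr}
Assume \eqref{eq:regime}.
\begin{itemize}
\item If $\kappa\ge1+\eps$, then strong recovery is possible in time $\exp(O(\lambda^{-2}\log^2n))$.
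\item If $\kappa\le1-\eps$, then every estimator has $\EE\dH\ge(1-o(1))k$. In particular, weak support recovery is impossible.
\end{itemize}
\end{theorem}

For comparison, the recovery algorithm of \cite[Theorem 1.7]{KSWY} requires $s\to\infty$, and the accompanying lower bound requires $s=O(D^{-3})$. The statistical bounds there leave a gap of at least a logarithmic factor in $kpq^2$. The low-degree bounds are stated for degree $(\log n)^{2-\eps}$ in detection and $n^{o(1)}$ in recovery.

Both of our low-degree bounds reach degree $\Theta(\lambda^{-2})$, which is $\Theta(n^{2\alpha+\gamma})$ in the log-density setting. Under the usual heuristic that degree $D$ corresponds to time $\exp(\tilde\Theta(D))$, this matches the running times in Theorems~\ref{thm:sd} and~\ref{thm:sr}.

\begin{remark}
Low-degree bounds are unconditional statements about polynomials, and only evidence about general algorithms. We do not treat the critical cases $s\to s_*$ and $\kappa\to1$.
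\end{remark}

\subsection{Main Results: Planted Ordered Clique}

When $p=1$ and $q=\frac12$, the community is a transitive subtournament of a random tournament. A spectral algorithm recovers it when $k\ge C\sqrt n$ for an unspecified large $C$, and smaller constants can be reached in larger polynomial time \cite[Theorem 1.18, Corollary 1.19]{KSWY}. We obtain an explicit constant in time almost linear in the input size.

\begin{corollary}\label{cor:clique}
Let $p=1$, $q=\frac12$, and $1.052\sqrt n\le k\le n^{1-\delta}$. Then $(S,\pi)$ can be recovered exactly, with high probability, in time $n^{2+o(1)}$.
\end{corollary}

\subsection{Related Work}

We know of no earlier leading constants for these thresholds in the PRS model. The closest results concern communities marked by their density, with no latent ranking. There the analogue of $s_*$ is $1/e$, which message passing attains for planted cliques \cite{DM} and submatrices \cite{HWX18}. Sohn and Wein \cite{SoW}, refining \cite{ScW}, proved that $1/e$ is the sharp low-degree threshold for planted submatrices and dense subgraphs, using tree polynomials for the upper bound. See \cite{FuS,SGSW} for recent extensions to other models.

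The dual certificate in Section~\ref{sec:cr-lower} is that of Sohn and Wein, adapted to directed edges. The new difficulty is to bound its norm. Each subgraph is weighted by the square of an average of signs over all rankings. The cancellations in these averages move the threshold, and adding an edge can destroy them, so a graph cannot be compared with its spanning trees. We instead derive an exact equation for the sum over all connected graphs (Proposition~\ref{prop:equation}). Its starting point is the classical product formula for inversions. Inversions also appear in the $\chi^2$ calculation of \cite{KSWY}.

Our algorithm evaluates weighted tree counts by color coding \cite{AYZ}, an approach used for inference in \cite{HS,MWXY}. Kunisky and Mao \cite{KM} recently combined it with a holdout set to find planted cliques in time $n^{2+o(1)}$. Our cleanup step uses successive withholding as in \cite{HWX17}.

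On the statistical side, Hajek, Wu, and Xu \cite{HWX17} found the threshold $\kappa=1$ for recovering all but $o(k)$ members of a community without a ranking. Theorem~\ref{thm:sr} shows that the unknown ranking costs nothing to leading order, although its entropy is comparable to that of $S$. Our lower bounds use truncated second moments as in \cite{BI,AV}, the planting argument as in \cite{MNSSZ}, and an $L^2$ comparison in the spirit of \cite{Jan}. Subexponential running times like ours are known for sparse PCA \cite{DKWB}.

\section{Notations}

We view $A\subseteq\binom{[n]}2$ as a graph, with $V(A)$ its set of non-isolated vertices. For a matrix $M$, put $M^A=\prod_{\{i,j\}\in A,\,i<j}M_{ij}$. We write $(n)_j$ for the falling factorial, $Z=Y/\sqrt p$, and $\Lambda=\log(n/k)$. The variable $U$ is uniform on $[-1,1]$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

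Let $\theta_i=\One\{i\in S\}$. We generate $\pi$ by giving all vertices independent positions $x_i$, uniform on $[-1,1]$, and sorting $S$ by decreasing position. Write $\xi=(\theta,x)$ and
\[
X_{ij}=\theta_i\theta_j\sgn(x_i-x_j).
\]
Given $\xi$, the entries $Y_{ij}$ with $i<j$ are independent. Their likelihood ratio with respect to $\sQ$ is
\[
L_\xi=\prod_{i<j}(1+2qX_{ij}Y_{ij}).
\]
Set $L=\EE_\xi L_\xi=d\sP/d\sQ$. Expectations involving $Y$ are under $\sP$ unless marked otherwise. The graph induced on a fixed set of vertices is again a PRS model, with the same $\rho,p,q$.

\section{Preliminaries}

\subsection{Low-Degree Polynomial Algorithms}\label{sec:lowdeg}

With $f$ ranging over real polynomials in $Y$ of degree at most $D$, define
\[
\Adv_{\le D}=\sup_f\frac{\EE_\sP f}{\sqrt{\EE_\sQ f^2}},\qquad
\MMSE_{\le D}=n\inf_f\EE_\sP(f-\theta_1)^2.
\]
The choice $f=0$ shows that $\MMSE_{\le D}\le k$. If $\Adv_{\le D}=O(1)$, then no such $f$ separates the two models by a diverging number of standard deviations. If $\Adv_{\le D}=1+o(1)$, then none separates them by a constant number \cite[Section 3.1]{KSWY}.

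Since $Y_{ij}^3=Y_{ij}$, these polynomials are spanned by
\[
h_{A,B}=Z^A\prod_{\{i,j\}\in B}(Y_{ij}^2-p),\qquad A\cap B=\varnothing,\quad |A|+2|B|\le D.
\]
Under $\sQ$, the $h_{A,B}$ are orthogonal and the $Z^A$ have norm one.

\subsection{Low-Degree Analysis of the PRS Model}

Define the \emph{imbalance} of a graph $A$ by
\[
\iota(A)=\EE_x\prod_{\{i,j\}\in A,\,i<j}\sgn(x_i-x_j)\in[-1,1].
\]
It is multiplicative over components, and relabelling vertices changes at most its sign. For a fixed skew-symmetric $M$,
\begin{equation}\label{eq:orient}
\iota(A)M^A=\EE_x\prod_{\{i,j\}\in A}\sgn(x_i-x_j)M_{ij},
\end{equation}
where each factor is symmetric in $i$ and $j$. So this product does not depend on the convention $i<j$.

From $\EE[Z_{ij}\mid\xi]=\lambda X_{ij}$ and $\EE[Z_{ij}^2\mid\xi]=1$ we get
\begin{equation}\label{eq:moments}
\EE[Z^AZ^{A'}\mid\xi]=\lambda^{|A\triangle A'|}X^{A\triangle A'},\qquad
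\EE Z^A=\lambda^{|A|}\rho^{|V(A)|}\iota(A).
\end{equation}
Also $\EE[h_{A,B}\mid\xi]=0$ whenever $B\ne\varnothing$.

For $w\in[0,1]$, define
\[
a_v(w)=\sum_{A\subseteq\binom{[v]}2}w^{|A|}\iota(A)^2,\qquad
c_v(w)=\sum_{([v],A)\text{ connected}}w^{|A|}\iota(A)^2,\qquad
b_v(w)=\frac{c_v(w)}{w^{v-1}(v-1)!}.
\]
Each $b_v(w)$ is a polynomial with nonnegative coefficients. Its constant term is
\[
b_v:=b_v(0)=\frac1{(v-1)!}\sum_{T\text{ tree on }[v]}\iota(T)^2.
\]

\begin{proposition}[Equation for connected graphs]\label{prop:equation}
We have $a_v(w)=\prod_{j=0}^{v-1}\EE(1+wU)^j$. As formal power series in $y$,
\begin{equation}\label{eq:functional}
\sum_{v\ge1}b_v(w)y^{v-1}
=\EE\exp\Big(\sum_{v\ge1}b_v(w)\,\frac{(1+wU)^v-1}{wv}\,y^v\Big).
\end{equation}
In particular, $b_1(w)=1$, $b_2(w)=0$, and $b_3(w)=\frac16$.
\end{proposition}

\begin{proof}
All coefficients are polynomials in $w$, so we may assume $w>0$. With $x'$ an independent copy of $x$,
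\begin{equation}\label{eq:replica}
a_v(w)=\EE\prod_{i<j\le v}\big(1+w\sgn(x_i-x_j)\sgn(x_i'-x_j')\big)
=\EE\,(1+w)^{\binom v2-I}(1-w)^I,
\end{equation}
where $I$ is the number of inversions of a uniform permutation of $[v]$. The variable $I$ is a sum of independent variables uniform on $\{0,\dots,j\}$, for $0\le j<v$. The $j$th of these contributes the factor
\[
\frac1{j+1}\sum_{i=0}^j(1+w)^{j-i}(1-w)^i
=\frac{(1+w)^{j+1}-(1-w)^{j+1}}{2w(j+1)}=\EE(1+wU)^j.
\]
This proves the product formula.

It follows that $\mathsf A(z)=\sum_{v\ge0}a_v(w)z^v/v!$ satisfies $\mathsf A'(z)=\EE\,\mathsf A((1+wU)z)$. By the exponential formula, $\mathsf A=\exp\mathsf C$, where $\mathsf C(z)=\sum_{v\ge1}c_v(w)z^v/v!$. Dividing by $\mathsf A(z)$ gives
\[
\mathsf C'(z)=\EE\exp\big(\mathsf C((1+wU)z)-\mathsf C(z)\big).
\]
This is \eqref{eq:functional} with $y=wz$. The three values follow from $\EE U=0$ and $\EE U^2=\frac13$.
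\end{proof}

The next two propositions show that trees have growth rate $1/s_*$, and that cycles barely change this rate on far fewer than $1/w$ vertices.

\begin{proposition}[Trees]\label{prop:trees}
For odd $\ell$, we have $b_\ell=\Theta(\ell^{-3/2}s_*^{-\ell})$.
\end{proposition}

\begin{proof}
Let $\phi(t)=\EE e^{tU}=\sinh(t)/t$ and $\mathsf B(y)=\sum_vb_vy^v$. At $w=0$, equation \eqref{eq:functional} reads $\mathsf B=y\,\phi(\mathsf B)$. Lagrange inversion gives $b_\ell=\frac1\ell[t^{\ell-1}]\phi(t)^\ell$.

Let $N_1,N_2,\dots$ be independent with probability generating function $\phi(t_*z)/\phi(t_*)$. Since $s_*=t_*/\phi(t_*)$,
\[
b_\ell=\frac{t_*}{\ell}\,s_*^{-\ell}\;\PP[N_1+\dots+N_\ell=\ell-1].
\]
Because $t_*$ maximizes $t/\phi(t)$, we have $\EE N_1=t_*\phi'(t_*)/\phi(t_*)=1$. Also $N_1$ has finite variance, and its support is the set of nonnegative even integers. By the local central limit theorem, the probability above is $\Theta(\ell^{-1/2})$ for odd $\ell$.
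\end{proof}

\begin{proposition}[All connected graphs]\label{prop:connected}
If $wD\le1$ and $0<y\le s_*e^{-2wD}$, then
\[
\sum_{v=1}^{D+1}b_v(w)y^{v-1}\le13.
\]
\end{proposition}

\begin{proof}
The case $D=0$ is trivial, and the case $w=0$ follows by continuity. So let $\eta=wD>0$, and put $\psi(U)=(e^{\eta U}-1)/\eta$. For $v\le D$ and $j\ge1$, the coefficient of $U^j$ in $((1+wU)^v-1)/(wv)$ satisfies
\[
0\le\binom vj\frac{w^{j-1}}v\le\frac{\eta^{j-1}}{j!}.
\]
The right side is the corresponding coefficient of $\psi$.

Write $\mathsf B_m=\sum_{v\le m}b_v(w)y^v$. The coefficients of $y^0,\dots,y^m$ on the right of \eqref{eq:functional} involve only terms with $v\le m$. All moments of $U$ and all $b_v(w)$ are nonnegative. Comparing coefficients therefore gives
\[
\mathsf B_{m+1}/y\le\EE\exp(\mathsf B_m\psi(U))\qquad(0\le m\le D).
\]
For the same reason, $t\mapsto\EE e^{t\psi(U)}$ is nondecreasing for $t\ge0$. Since $\eta\le1$, we have $\psi(U)\le U+\eta$. Hence, if $\mathsf B_m\le t_*$, then
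\[
\mathsf B_{m+1}/y\le e^{\eta t_*}\frac{\sinh t_*}{t_*}\le e^{2\eta}\frac{t_*}{s_*},
\]
and so $\mathsf B_{m+1}\le t_*$. Induction from $\mathsf B_0=0$ yields $\mathsf B_{D+1}/y\le e^2t_*/s_*<13$.
\end{proof}

Finally, the weighted sum over all trees on a set of community members has the same mean however they are ranked.

\begin{proposition}[Independence of the ranking]\label{prop:invariance}
For every set $V$ of $\ell\ge2$ vertices, almost surely
\[
\sum_{T\text{ tree on }V}\iota(T)X^T=(\ell-1)!\,b_\ell\prod_{i\in V}\theta_i.
\]
\end{proposition}

\begin{proof}
Both sides vanish unless $V\subseteq S$. In that case, permuting the positions $(x_i)_{i\in V}$ only permutes the summands, by \eqref{eq:orient}. The sum therefore equals its average over $x$, which is $\sum_T\iota(T)^2$.
\end{proof}

\subsection{Tools for Analysis of Likelihoods}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $G_i\le M$ are independent, $M>0$, and $\sum_i\EE G_i^2\le\sigma^2$, then
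\begin{equation}\label{eq:bernstein}
\PP\Big[\sum_i(G_i-\EE G_i)\ge\sigma\sqrt{2u}+Mu\Big]\le e^{-u}\qquad(u>0).
\end{equation}

The expansion $d=p\sum_{j\ge1}(2q)^{2j}/(2j(2j-1))$ shows that $\lambda^2/2\le d\le\lambda^2$. Given $\xi$ with $X_{ij}=1$, the variable $\log(1+2qY_{ij})$ is at most $1$ and has mean $d$. Its second moment is at most $\lambda^2\le2d$, because $t\log^2t\le(t-1)^2$ for $t\ge0$. Hence, for any fixed set of $N\le k^2$ ordered pairs with $X_{ij}=1$,
\begin{equation}\label{eq:llr}
\PP\Big[\sum\log(1+2qY_{ij})\ge dN+2k\sqrt{du}+u\;\Big|\;\xi\Big]\le e^{-u}.
\end{equation}

\section{Proofs of the Sharp Thresholds}

\subsection{Computational Detection: Proof of Theorem~\ref{thm:cd}}

\subsubsection{Upper Bound}\label{sec:cd-upper}

We use the statistic of \cite{KSWY}, a sum over paths of length two:
\[
W=\nu^{-1/2}\sum_i\ \sum_{j<l,\ j,l\ne i}Z_{ij}Z_{il},\qquad \nu=n\binom{n-1}2.
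\]

Expand $\EE_\sQ W^r$ for fixed $r$. A tuple of paths contributes only if it uses every edge an even number of times. Consider a component of its union formed by $r'$ paths. It has $m\le r'$ distinct edges and at most $m+1$ vertices, and its expectation has magnitude $p^{m-r'}$. As $np\ge1$, such components have total weight $O(n^{r'+1})$, which is $o(\nu^{r'/2})$ for $r'\ge3$. The case $r'=1$ is impossible, and $r'=2$ means one path used twice. So $\EE_\sQ W^r$ tends to the number of perfect matchings of $[r]$. Thus $W\to N(0,1)$ in distribution under $\sQ$.

Now fix $\xi$ with $|S|=(1+o(1))k$. Write $W=W_0+W_1$, where $W_1$ collects the $O(k^2n)$ paths having an edge inside $S$. The law of $W_0$ is the same under $\sQ$ and under $\sP$ given $\xi$. Since $\EE_\sQ W_1^2=O(\rho^2)$, this law tends to $N(0,1)$.

Under $\sP$, the three paths on a triple in $S$ have means $\lambda^2,\lambda^2,-\lambda^2$, and all other paths have mean zero. Thus
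\[
\EE[W_1\mid\xi]=\nu^{-1/2}\lambda^2\binom{|S|}3=(1+o(1))\mu.
\]
Two distinct paths are correlated only if they share an edge and their other edges both lie inside $S$. There are $O(k^3n)$ such pairs, each with covariance at most $\lambda^2$. Hence $\Var(W_1\mid\xi)=O(\rho^2+\mu/\sqrt n)$.

It follows that $W\to N(\mu_0,1)$ under $\sP$ if $\mu_0<\infty$, and that $W/\mu\to1$ in probability if $\mu_0=\infty$. The test $\One\{W\ge\mu/2\}$ has the stated error.

\subsubsection{Lower Bound}

Since $s^3=18\lambda^2\mu^2$, either hypothesis gives $s\to0$. By orthogonality and \eqref{eq:moments},
\[
\Adv_{\le D}^2=\sum_{|A|\le D}\lambda^{2|A|}\rho^{2|V(A)|}\iota(A)^2.
\]
The summand is multiplicative over components, and each component has at most $D+1$ vertices. Therefore
\[
\log\Adv_{\le D}^2\le\sum_{v=2}^{D+1}\frac{(n\rho^2)^v}{v!}c_v(\lambda^2)
=\frac1{\lambda^2}\sum_{v=2}^{D+1}\frac{b_v(\lambda^2)s^v}{v}.
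\]
The term $v=2$ vanishes, and the term $v=3$ is $s^3/(18\lambda^2)=\mu^2$. Apply Proposition~\ref{prop:connected} with $y=s_*e^{-2}$. Once $s\le y$, the remaining terms sum to at most $13\lambda^{-2}s(s/y)^3=O(s\mu^2)=o(1)$. \qed

\subsection{Statistical Detection: Proof of Theorem~\ref{thm:sd}}

\subsubsection{Upper Bound}\label{sec:sd-upper}

A union bound over all rankings would lose a constant factor, so we search over coarse rankings. We first ignore the running time. This part of the argument uses only $\rho\to0$ and $\kappa\ge1+\eps$, which imply $k\ge2\Lambda\to\infty$.

Put $K=\lfloor k-k^{2/3}\rfloor$ and $m=\lceil\Lambda\rceil$. A \emph{tiered set} is a set $S'$ of $K$ vertices with a map $\chi:S'\to[m]$. Its value is
\[
\val(S',\chi)=\sum_{i,j\in S':\ \chi(i)<\chi(j)}\log(1+2qY_{ij}).
\]
For every $r$ we have $\binom nr\rho^r\le(1+\rho)^n$, so
\begin{equation}\label{eq:binom}
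\binom nr\le e^{r\Lambda+k}.
\end{equation}
Hence there are at most $e^{(1+o(1))k\Lambda}$ tiered sets. Each has $\EE_\sQ e^{\val}=1$. By Markov's inequality and a union bound, $\max\val\le(1+o(1))k\Lambda$ w.h.p.\ under $\sQ$.

Under $\sP$, w.h.p.\ $K\le|S|\le k+k^{2/3}$. Take the first $K$ members in the ranking and cut them into $m$ consecutive tiers of nearly equal size. The value of this tiered set has $(1-o(1))k^2/2$ terms, all with $X_{ij}=1$. Its variance is at most $dk^2$, and $dk^2\to\infty$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{eq:truth}
\max\val\ge(1-o(1))\frac{dk^2}2=(1-o(1))\kappa k\Lambda.
\end{equation}
Thresholding at $(1+\eps/2)k\Lambda$ therefore achieves strong detection.

To obtain the running time, split $[n]$ into $\lfloor\kappa/(1+\eps)\rfloor$ \emph{blocks} whose sizes differ by at most one. Each block is a PRS model with the same $\rho$. Its parameters satisfy $1+\eps/2\le\kappa'=O(1)$, and so $k'=O(\Lambda/d)$. Running the test on one block takes time $\exp(O(k'\Lambda))=\exp(O(\lambda^{-2}\log^2n))$.

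\subsubsection{Lower Bound}\label{sec:sd-lower}

Assume $\kappa\le1-\eps$, and put $\Delta=2k\sqrt{dk}+k=o(k\Lambda)$. For $J\subseteq S$, let $L_{\xi,J}$ be the product of the factors of $L_\xi$ indexed by pairs inside $J$. Let $\sE_\xi$ be the event that
\[
|S|\le k+k^{2/3}\qquad\text{and}\qquad
\log L_{\xi,J}\le d|J|^2/2+\Delta\quad\text{for all }J\subseteq S.
\]
By \eqref{eq:llr} with $u=k$ and a union bound over $2^{|S|}$ sets, $\sE_\xi$ holds w.h.p.\ under $\sP$.

Let $\xi'$ be an independent copy of $\xi$, with community $S'$. Put $H=|S\cap S'|\sim\mathrm{Bin}(n,\rho^2)$ and $h_0=k/\log^2n$. The next estimate needs no assumption on $\mu$.

\begin{proposition}[Large overlaps]\label{prop:overlap}
If $\kappa\le1-\eps$, then
\[
\EE_{\xi,\xi'}\Big[\One\{H\ge h_0\}\,\EE_\sQ[L_\xi\One_{\sE_\xi}L_{\xi'}]\Big]=o(1).
\]
\end{proposition}

\begin{proof}
We have $\PP[H=h]\le(ek\rho/h)^h$, which is at most $e^{-(1-o(1))\Lambda h}$ for $h\ge h_0$. We bound the inner expectation when $H=h$. It vanishes if $h>k+k^{2/3}$. If $h\le k/4$, it is at most
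\[
\EE_\sQ[L_\xi L_{\xi'}]=\prod_{i<j}(1+\lambda^2X_{ij}X'_{ij})\le e^{dh^2}\le e^{\Lambda h/2}.
\]
In the remaining range, use $\sE_\xi$ to bound $L_{\xi,S\cap S'}$. The other nontrivial factors of $L_\xi L_{\xi'}$ involve distinct pairs, so their product has mean one under $\sQ$. This gives the bound $e^{dh^2/2+\Delta}\le e^{(1-\eps+o(1))\Lambda h}$. The total is at most $\sum_{h\ge h_0}e^{-\Omega(\Lambda h)}=o(1)$.
\end{proof}

Let $\tilde L=\EE_\xi[L_\xi\One_{\sE_\xi}]$, so that $\EE_\sQ|L-\tilde L|=o(1)$. By Proposition~\ref{prop:equation} and the bound $\EE e^{tU}\le e^{t^2/6}$, we have $a_h(\lambda^2)\le e^{\lambda^4h^3/18}$. Together with \eqref{eq:replica} and Proposition~\ref{prop:overlap}, this gives
\[
\EE_\sQ\tilde L^2\le\EE\big[e^{\lambda^4H^3/18}\,\One\{H<h_0\}\big]+o(1).
\]

Note that $\lambda^2\le2d\le4\Lambda/k$. Put $h_1=\max\{e^2k\rho,\log n\}$. For $h_1\le h<h_0$ we have $\PP[H=h]\le e^{-h}$ and $\lambda^4h^3=o(h)$, so these values contribute $o(1)$. For $H<h_1$ the exponent is at most $e^6\mu^2+o(1)$, which is bounded. Finally, $\lambda^{4/3}H$ has mean $(18\mu^2)^{1/3}$ and variance $o(1)$. Bounded convergence gives
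\[
\limsup\EE_\sQ\tilde L^2\le e^{\mu_0^2}.
\]

Let $G\sim N(0,1)$ and $\varphi(t)=e^{\mu_0t-\mu_0^2/2}$, so that $\EE\varphi(G)^2=e^{\mu_0^2}$. For $M\ge1$, put $\varphi_M=\min\{\varphi,M\}$. The two limit laws of $W$ from Section~\ref{sec:cd-upper} give
\[
\EE_\sQ[\tilde L\varphi_M(W)]\to\EE[\varphi(G)\varphi_M(G)],\qquad
\EE_\sQ\varphi_M(W)^2\to\EE\varphi_M(G)^2.
\]
Hence
\[
\limsup\EE_\sQ\big(\tilde L-\varphi_M(W)\big)^2\le\EE\big(\varphi(G)-\varphi_M(G)\big)^2.
\]
The right side tends to zero as $M\to\infty$. The least total error of any test is $\EE_\sQ\min\{L,1\}$. It therefore converges to $\EE\min\{\varphi(G),1\}=2\Phi(-\mu_0/2)$. \qed

\subsection{Computational Recovery: Proof of Theorem~\ref{thm:cr}}

\subsubsection{Upper Bound}\label{sec:cr-upper}

Assume $s\ge(1+\eps)s_*$. For each vertex $o$ we construct polynomials $F_r$ that estimate $\theta_ox_o^r$. The algorithm uses only $F_1$, which is a weighted count of the wins of $o$. The bound on $\MMSE_{\le D}$ uses larger $r$.

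Let $\ell$ be the least odd integer with $\ell\ge(\log n)^{2/3}$. Then $\ell^{O(\ell)}=n^{o(1)}$, while $e^{\Omega(\ell)}$ exceeds every power of $\log n$. A \emph{branch} at $o$ is a pair $\tau=(T,j)$, where $T$ is a tree on $\ell$ vertices other than $o$, and $j\in V(T)$. Its vertex set is $V(T)$. Its $\ell$ edges are those of $T$ together with $\{o,j\}$. Define
\[
\zeta_\tau=\frac{Z_{oj}\,\iota(T)Z^T}{b_\ell(\lambda k)^\ell},\qquad
F_r=\frac{n^{r\ell}}{(n-1)_{r\ell}}\sum_{\tau_1,\dots,\tau_r}\zeta_{\tau_1}\cdots\zeta_{\tau_r},
\]
where the sum is over ordered tuples of branches with pairwise disjoint vertex sets. Write $\EE_o$ and $\Var_o$ for the mean and variance given $(\theta_o,x_o)$.

\begin{proposition}\label{prop:variance}
Let $c=\frac13\log(1+\eps)$. For large $n$ and all $1\le r\le\ell$,
\[
\EE_oF_r=\theta_ox_o^r,\qquad
\Var_oF_r\le2(2r)^{2r}\big(\theta_oe^{-2c\ell}+e^{-2cr\ell}\big).
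\]
\end{proposition}

\begin{proof}
We have $\EE_o\sgn(x_o-x_j)=x_o$. So Proposition~\ref{prop:invariance} gives, for each $\ell$-set $V$ not containing $o$,
\begin{equation}\label{eq:single}
\sum_{\tau\text{ with vertex set }V}\EE_o\zeta_\tau=\frac{\ell!}{n^\ell}\,\theta_ox_o.
\end{equation}
Branches with disjoint vertex sets are independent given $(\theta_o,x_o)$. There are $(n-1)_{r\ell}/(\ell!)^r$ choices of the $r$ vertex sets, and the formula for the mean follows.

Expand $\EE_oF_r^2$ as a sum over $r$ left branches and $r$ right branches. Join two branches if their vertex sets meet, and call the resulting components \emph{clusters}. The expectation factors over clusters. We claim that, for any given $u\ge2$ of the $2r$ indices,
\begin{equation}\label{eq:cluster}
\sum\Big|\EE_o\prod\zeta_\tau\Big|\le e^{-cu\ell}.
\end{equation}
Here the sum is over all choices of these $u$ branches that form one cluster, with branches on the same side disjoint.

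If a left branch equals a right branch, then these two form the whole cluster. Such terms contribute
\[
\sum_\tau\EE_o\zeta_\tau^2=\binom{n-1}\ell\frac{\ell!\,b_\ell}{b_\ell^2(\lambda k)^{2\ell}}
\le\frac1{b_\ell s^\ell}\le\frac12e^{-2c\ell},
\]
by Proposition~\ref{prop:trees}. This is the step that determines the threshold.

For any other cluster, let $A$ and $A'$ be the sets of left and right edges. Both are trees containing $o$, and $|A|+|A'|=u\ell$. Let $a$ be the number of vertices other than $o$ that they share. Their common edges form a forest on these vertices and $o$. Hence $|A\triangle A'|\ge u\ell-2a$.

All $u\ell-2a$ unshared vertices lie in $V(A\triangle A')$. We show that at least $u-1$ of the $a$ shared vertices do too. Two distinct intersecting branches have a common vertex incident to an edge of only one of them. Otherwise, connectedness would force their trees and their edges to $o$ to coincide. Such a vertex lies in no third branch, so it belongs to $V(A\triangle A')$, and different pairs give different vertices. A cluster has at least $u-1$ intersecting pairs, as required.

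By \eqref{eq:moments} and $\lambda\le1$, it follows that
\[
|\EE_oZ^AZ^{A'}|\le(\lambda\rho)^{u\ell-2a}\rho^{u-1}.
\]
There are at most $n^{u\ell-a}$ choices for the union of the vertex sets, and then at most $(u\ell)^{2\ell}$ choices for each branch. So these clusters contribute at most
\[
\sum_{a\ge1}n^{u\ell-a}(u\ell)^{2u\ell}\,
\frac{(\lambda\rho)^{u\ell-2a}\rho^{u-1}}{b_\ell^u(\lambda k)^{u\ell}}
=\Big(\frac{(u\ell)^{2\ell}}{b_\ell}\Big)^u\rho^{u-1}\sum_{a\ge1}s^{-a}
\le n^{-\delta u/3}.
\]
The last step uses $u\le2\ell$, $s\ge s_*>1$, and $\rho^{u-1}\le n^{-\delta u/2}$. Since $\ell=o(\log n)$, this proves \eqref{eq:cluster}.

Now group the terms of $\EE_oF_r^2$ by the partition of the $2r$ indices into clusters. By \eqref{eq:single}, the partition into singletons contributes
\[
\frac{(n-1)_{2r\ell}}{((n-1)_{r\ell})^2}\,\theta_ox_o^{2r}\le(\EE_oF_r)^2.
\]
For any other partition, fix all vertex sets and first sum each singleton using \eqref{eq:single}. Then take absolute values, and drop the requirement that different clusters be disjoint. Each singleton gives a factor at most $\theta_o$, and each cluster of size $u\ge2$ gives at most $e^{-cu\ell}$. The product is at most $e^{-2c\ell}$ if $\theta_o=1$, and at most $e^{-2cr\ell}$ if $\theta_o=0$. There are at most $(2r)^{2r}$ partitions, and the squared prefactor of $F_r$ is at most $2$.
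\end{proof}

\paragraph{The polynomial estimator.}
Take $o=1$ and $r_0=\lceil\log n/(c\ell)\rceil$. Given $D=\omega(\log n)$, choose an integer $J\to\infty$ with $J\le\log\log n$ and $2Jr_0\ell\le D$. Define
\[
P(t)=\sum_{j=r_0}^{Jr_0}\binom{Jr_0}{j}t^{2j}(1-t^2)^{Jr_0-j}
=\sum_{r=2r_0}^{2Jr_0}P_rt^r.
\]
For $t\in[-1,1]$, this is $\PP[\mathrm{Bin}(Jr_0,t^2)\ge r_0]$. It lies in $[0,1]$ and tends to $1$ for each $t\ne0$. Thus $\EE(\theta_1P(x_1)-\theta_1)^2=o(\rho)$.

We have $\sum_r|P_r|\le3^{Jr_0}=e^{o(\ell)}$. For $2r_0\le r\le2Jr_0$ we also have $r\le\ell$ and $(2r)^{2r}=e^{o(\ell)}$. Proposition~\ref{prop:variance} then gives
\[
\EE(F_r-\theta_1x_1^r)^2\le e^{o(\ell)}\big(\rho e^{-2c\ell}+n^{-4}\big)\le\rho e^{-c\ell}.
\]
By the triangle inequality in $L^2$, the polynomial $f=\sum_rP_rF_r$ satisfies $\EE(f-\theta_1)^2=o(\rho)$. Its degree is at most $D$, so $\MMSE_{\le D}=o(k)$.

\paragraph{Computing scores.}
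We next approximate $F_1$ at all vertices at once.

\begin{proposition}\label{prop:scores}
In time $n^{2+o(1)}$, one can compute random scores $(f_o)_{o\in[n]}$ with $\EE_o(f_o-\theta_ox_o)^2\le e^{-c\ell}$.
\end{proposition}

\begin{proof}
Color the vertices independently and uniformly with $\ell+1$ colors. In $F_1$, keep only the branches whose vertices, together with $o$, have distinct colors. Divide by the probability of this event, which is at least $e^{-\ell-1}$. The result $\hat F$ has mean $F_1$ over the coloring, and
\[
\EE_o\hat F^2\le2e^{2\ell+2}\sum_{\tau,\tau'}|\EE_o\zeta_\tau\zeta_{\tau'}|\le e^{O(\ell)}.
\]
For the last bound, intersecting pairs contribute at most $1$ by \eqref{eq:cluster}. Disjoint pairs contribute at most $(e^\ell/b_\ell)^2$, since there are at most $(en)^\ell$ branches and $|\EE_o\zeta_\tau|\le1/(b_\ell n^\ell)$.

Let $f_o$ be the average of $\hat F$ over $\ell^\ell$ independent colorings. Its mean squared error is at most $16e^{-2c\ell}+e^{O(\ell)}\ell^{-\ell}\le e^{-c\ell}$.

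To compute $\hat F$, group the retained branches by their image on the set of colors. There are $\ell^{O(\ell)}$ images. By \eqref{eq:orient}, we may use the order of the colors to orient the edges. The imbalance then depends only on the image, and is found by listing $\ell!$ orders. For a fixed image, distinct colors make every color-respecting map into $[n]$ injective. The sum over these maps is computed from the leaves toward the root, for all $o$ simultaneously, with $\ell$ matrix--vector products. The total time is $\ell^{O(\ell)}n^2$.
\end{proof}

\paragraph{The algorithm.}
Fix an integer $m\ge10$ with $(1+\eps)(1-2/m)>1$, and split $[n]$ into $m$ parts of nearly equal size.
\begin{enumerate}
\item For each part $I$, compute the scores $f_j$ of Proposition~\ref{prop:scores} in the graph induced on $[n]\setminus I$. Put $R_\pm=\{j\notin I:\pm f_j\ge\frac12\}$.
\item Put $i\in I$ into $\hat S$ if $|\sum_{j\in R_+}Z_{ij}|$ or $|\sum_{j\in R_-}Z_{ij}|$ is at least $\lambda k/10$.
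\item After all parts are processed, replace $\hat S$ by $\varnothing$ if $|\hat S|>2k$. Rank $\hat S$ in decreasing order of $\sum_{j\in\hat S}Z_{ij}$.
\end{enumerate}

Fix a part $I$. By the choice of $m$, the graph on $[n]\setminus I$ is still above the threshold by a constant factor. So Proposition~\ref{prop:scores} applies to it, with a smaller $c>0$. By Markov's inequality, w.h.p.
\[
\sum_{j\notin I}(f_j-\theta_jx_j)^2\le ne^{-c\ell/2},\qquad
\sum_{j\in S\setminus I}(f_j-x_j)^2\le ke^{-c\ell/2}.
\]
The first bound gives $|R_\pm|\le|S|+4ne^{-c\ell/2}\le n/\log^2n$ w.h.p. By the second, all but $o(k)$ members outside $I$ have $|f_j-x_j|\le e^{-c\ell/8}$. W.h.p.\ only $o(k)$ members have $x_j$ that close to $\pm\frac12$. Hence $R_\pm\cap S$ differs in $o(k)$ elements from $\{j\in S\setminus I:\pm x_j\ge\frac12\}$. The latter sets each have at least $k/5$ elements w.h.p.

Condition on $\xi$, the colorings, and the graph outside $I$. This determines $R_\pm$, while the entries between $I$ and $R_\pm$ remain independent. For $i\in I\setminus S$, both sums in step 2 have mean zero. For $i\in I\cap S$ with $x_i\ge0$, the sum over $R_-$ has mean at least $(\frac15-o(1))\lambda k$. If instead $x_i<0$, the sum over $R_+$ has mean at most $-(\frac15-o(1))\lambda k$.

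Apply \eqref{eq:bernstein} to both tails, with $u=2\log n$ and $M=1/\lambda\ge p^{-1/2}$. W.h.p.\ all these sums deviate from their means by at most
\begin{equation}\label{eq:deviation}
2\sqrt{n/\log n}+2\lambda^{-1}\log n=o(\lambda k).
\end{equation}
Here we used $\lambda k=\sqrt{sn}\ge\sqrt n$ and $\lambda^2k=s/\rho\ge n^\delta$. Since $m$ is constant, $\hat S=S$ w.h.p.

Given $\xi$, for $i\in S$ the sum $\sum_{j\in S}Z_{ij}$ has mean $\lambda(|S|+1-2\pi(i))$. W.h.p.\ these sums also all obey \eqref{eq:deviation}. Step 3 then misorders only pairs whose ranks differ by $o(k)$, so $\dKT=o(k^2)$ w.h.p. We always have $\dH\le2k+|S|$ and $\dKT\le2k^2$, and $\EE|S|^2=O(k^2)$. The bounds therefore hold in expectation too, which is strong recovery.

\subsubsection{Lower Bound}\label{sec:cr-lower}

Following \cite{SoW}, we construct a random variable $g$ of small norm with the same low-degree correlations as $\theta_1$. Let $\mathcal C$ consist of the empty graph and all connected graphs $A$ with $1\in V(A)$ and $|A|\le D$. For $A\in\mathcal C$, put $V_A=V(A)\cup\{1\}$ and
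\[
m_A=\EE[\theta_1Z^A]=\lambda^{|A|}\rho^{|V_A|}\iota(A),\qquad
g_A=Z^A\prod_{i\in V_A}\frac{1-\theta_i}{1-\rho},\qquad
g=\sum_{A\in\mathcal C}m_Ag_A.
\]
If the product over $V_A$ is nonzero, then $X$ vanishes on every pair that meets $V_A$.

We claim that $\EE[g\,h_{A',B}]=\EE[\theta_1h_{A',B}]$ whenever $|A'|+2|B|\le D$. Suppose first that $B$ contains a pair $e$. Given $\xi$, this pair contributes to $g_Ah_{A',B}$ a factor with mean zero if $e\notin A$. If $e\in A$, the factor has mean $(1-p)\lambda X_e$, which is zero wherever $g_A$ can be nonzero. So both sides vanish.

Now let $B=\varnothing$. By \eqref{eq:moments}, $\EE[g_AZ^{A'}]$ vanishes unless no edge of $A\triangle A'$ meets $V_A$. This means that $A$ is the component of vertex $1$ in $A'$, possibly empty. For this unique $A$, independence gives
\[
m_A\EE[g_AZ^{A'}]=m_A\EE Z^{A'\setminus A}=\EE[\theta_1Z^{A'}].
\]
This proves the claim. Consequently, every $f$ of degree at most $D$ satisfies
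\[
\EE(f-\theta_1)^2=\EE(f-g)^2+\rho-\EE g^2\ge\rho-\EE g^2.
\]

By \eqref{eq:moments} again, the $g_A$ are orthogonal, with $\EE g_A^2=(1-\rho)^{-|V_A|}$. Grouping by $v=|V_A|$,
\[
\EE g^2\le\sum_{v=1}^{D+1}\frac{n^{v-1}}{(v-1)!}\Big(\frac{\rho^2}{1-\rho}\Big)^vc_v(\lambda^2)
=\frac{\rho^2}{1-\rho}\sum_{v=1}^{D+1}b_v(\lambda^2)\Big(\frac{s}{1-\rho}\Big)^{v-1}.
\]
Suppose $s\le(1-\eps)s_*$ and $\lambda^2D\le\eps/2$. For large $n$ we then have $s/(1-\rho)\le s_*e^{-\eps}\le s_*e^{-2\lambda^2D}$. By Proposition~\ref{prop:connected}, the last sum is at most $13$. We conclude that
\[
\MMSE_{\le D}\ge k\Big(1-\frac{13\rho}{1-\rho}\Big),
\]
which completes the proof. \qed

\subsection{Statistical Recovery: Proof of Theorem~\ref{thm:sr}}

\subsubsection{Upper Bound}

As in Section~\ref{sec:sd-upper}, we first ignore the running time and use only $\rho\to0$ and $\kappa\ge1+\eps$. Let $(\hat S,\hat\chi)$ be a tiered set of maximum value. Let $\hat\pi$ be any ranking of $\hat S$ consistent with its tiers.

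Condition on $\xi$ with $K\le|S|\le k+k^{2/3}$. In a tiered set $(S',\chi)$, call a pair with $\chi(i)<\chi(j)$ \emph{correct} if $X_{ij}=1$. Let $N$ be the number of correct pairs, and let $r=|S'\setminus S|$.

The set of correct pairs is determined by $S'\cap S$ and its tiers, so it has at most $(m+1)^{|S|}$ possible values. Apply \eqref{eq:llr} with $u=2k\log(m+1)=o(dk^2)$. W.h.p., in every tiered set the correct pairs contribute at most $dN+o(dk^2)$ to the value.

Every other pair has $\EE[1+2qY_{ij}\mid\xi]=1+\lambda^2X_{ij}\le1$. So the exponential of their total contribution has mean at most one. By \eqref{eq:binom}, at most $2^{|S|}\binom nrm^K\le e^{r\Lambda+O(k\log m)}$ tiered sets have a given $r$. Markov's inequality and a union bound now show that, w.h.p., every tiered set satisfies
\[
\val(S',\chi)\le dN+r\Lambda+o(dk^2).
\]
Apply this to the maximizer. Using \eqref{eq:truth}, $\Lambda\le dk/(2(1+\eps))$, and $2N\le k(k-r)$, we get
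\[
(1-o(1))k^2\le2N+\frac{rk}{1+\eps}\le k^2-\frac{\eps}{1+\eps}rk.
\]
Hence $r=o(k)$ and $N=(1-o(1))k^2/2$. It follows that $\dH=o(k)$ and $\dKT\le\binom K2-N=o(k^2)$ w.h.p. Since $|\hat S|\le k$, these bounds also hold in expectation.

The estimate also locates the positions. Put $\hat x_i=1-2\hat\pi(i)/K$. For $i\in S\cap\hat S$, the difference $|\hat\pi(i)-\pi(i)|$ is at most $\dH$ plus the number of misordered pairs containing $i$. By the Glivenko--Cantelli theorem, $\max_{i\in S}|1-2\pi(i)/K-x_i|\to0$ in probability. The sum below is at most $2k$, so we obtain
\begin{equation}\label{eq:positions}
\EE\dH=o(k),\qquad \EE\sum_{i\in S\cap\hat S}|\hat x_i-x_i|=o(k).
\end{equation}

To obtain the running time, apply this estimator to each block of Section~\ref{sec:sd-upper}. Output the union of the estimated sets, sorted by decreasing $\hat x_i$. Summing over blocks shows that \eqref{eq:positions} holds for the union. Fix $\eta>0$. A misordered pair either has $|x_i-x_j|\le2\eta$, or has an endpoint with $|\hat x_i-x_i|>\eta$. Therefore $\EE\dKT\le\eta k^2+o(k^2)/\eta$. Letting $\eta\to0$ gives strong recovery.

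\subsubsection{Lower Bound}

Draw $(\xi,Y)$ from $\sP$, and then draw $\xi'$ independently from the posterior given $Y$. The triple $(\xi,\xi',Y)$ has density $L_\xi L_{\xi'}/L$ with respect to the product of two copies of the prior and $\sQ$. Let $H=|S\cap S'|$, and take $h_0$ and $\sE_\xi$ from Section~\ref{sec:sd-lower}.

For fixed $\eta>0$ we have $\sP[L\le\eta]\le\eta$. Proposition~\ref{prop:overlap} then gives
\[
\PP[H\ge h_0]\le\sP[\sE_\xi^c]+\sP[L\le\eta]+\eta^{-1}o(1)\le\eta+o(1).
\]
Since $\eta$ is arbitrary, $h_0=o(k)$, and $H\le|S|$, it follows that $\EE H=o(k)$.

Write $\bar\theta_i=\PP[i\in S\mid Y]$, so that $\sum_i\EE\bar\theta_i^2=\EE H$. Every estimator satisfies
\[
\EE\dH\ge\sum_i\EE\min\{\bar\theta_i,1-\bar\theta_i\}
\ge\sum_i\EE\,\bar\theta_i(1-\bar\theta_i)=k-\EE H=(1-o(1))k.
\]
This completes the proof. \qed

\section{Planted Ordered Clique: Proof of Corollary~\ref{cor:clique}}

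Here $\lambda=1$, so $s=k^2/n\ge1.052^2>s_*$. The algorithm of Section~\ref{sec:cr-upper} finds $S$ w.h.p. For $i\in S$, the sum $\sum_{j\in S}Z_{ij}$ equals $|S|+1-2\pi(i)$ exactly. The last step of the algorithm therefore returns $\pi$. \qed

\end{document}
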